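# A short proof, with a correction, of the shrinkage theorem for linear mixed models with Global-Local priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fúquene-Patiño and Adair (2023) estimate the completeness of death registration with a linear mixed model that has Global-Local (GL) priors on both the random effects and the errors. Their main theorem describes the posterior shrinkage factor in three limits. We derive all three from one likelihood formula, two changes of variable and a one-line inequality. The argument replaces their two-sided rate bounds by exact limits and covers all Beta-Prime hyperparameters. It also shows that the theorem is false as printed. Under a Beta-Prime prior for the local scale of the errors, the probability claimed to vanish has a positive limit unless all residuals of the country are equal. One threshold must also be restricted to (0,1). Every other assertion is proved at full strength.

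**Keywords:** Global-Local priors, Unit-level models, Shrinkage factor, Posterior concentration, Exponential tilting.

## 1. Introduction

Mortality rates computed from a civil registry have to be adjusted for the deaths that the registry misses. Adair and Lopez (2018) predict the registered fraction from demographic covariates and a country random effect. Fúquene-Patiño and Adair (2023), hereafter FA, give a Bayesian version with GL priors of the kind introduced by Carvalho et al. (2010). In this model a shrinkage factor determines how much of a country's mean residual is attributed to its random effect. Theorem 2.1 of FA states that the factor concentrates

- at zero as the global precision of the random effects grows (part (i));
- at one as the global precision of the errors grows (part (ii));
- at one as the mean residual grows (part (iii)).

Statements like (i) and (iii) were first obtained with known error variances. Datta and Ghosh (2013) proved concentration inequalities for the horseshoe, and Ghosh et al. (2016) extended them to a class of polynomial-tailed priors. The closest predecessor of FA is Tang et al. (2018), who studied GL shrinkage in the Fay-Herriot model. More recently, Bhadra and Polson (2026) treated the tail robustness of the horseshoe posterior mean in that model, and Watakajaturaphon and Fúquene-Patiño (2026) bounded a different shrinkage factor, attached to the sampling variances. We know of no other proof of the theorem of FA and of no earlier correction, so we compare our argument with theirs.

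The proof in FA bounds ratios of integrals case by case. Part (i) takes an upper and a lower bound for each of two priors. Part (ii) takes two auxiliary thresholds and a case split on a hyperparameter, and part (iii) takes a further threshold. None of these steps is needed. Each rate in (i) appears as an exact factor after a change of variable. Part (iii) and the Laplace case of (ii) are the same statement about exponential tilting. The change of variable that gives the Beta-Prime rate in (i) also computes the Beta-Prime limit in (ii), which turns out to be positive in general.

The tools are classical. The likelihood formula is the one-way analysis of variance decomposition, and the tilting inequality is an elementary form of Laplace's principle. The exponential dependence of the posterior on the squared residual is already used by Datta and Ghosh (2013) and Ghosh et al. (2016). The dominated convergence step for the normalizing constant in (i) is kept from FA. Our contribution is the reduction of the whole theorem to these facts, together with the exact limits and the correction.

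Section 2 gives the model and the corrected theorem. Section 3 gives an explicit counterexample to the printed statement and a version of the failed claim that does hold. Section 4 concludes, and Section 5, after the references, contains the proofs.

## 2. Methodology

### 2.1. The linear mixed model and its local priors

For countries $i=1,\dots,m$ and years $j=1,\dots,n_i$, let

$$
y_{ij}=\boldsymbol x_{ij}^{\mathsf T}\boldsymbol\beta+u_i+e_{ij},\qquad
e_{ij}\sim N\Big(0,\frac1{\lambda_i\tau}\Big),\qquad
u_i\sim N\Big(0,\frac1{\omega_i\phi}\Big).
\tag{2.1}
$$

Here $n_i>p=\dim(\boldsymbol x_{ij})\ge1$, and the errors and random effects are independent given the scales. The local scales $\lambda_i,\omega_i$ and the global scales $\tau,\phi$ are independent a priori. Table 1 lists the two named priors for a local scale. BP$(\frac12,\frac12)$ is the horseshoe, and BP$(1,1)$ is the prior that FA call Half-Cauchy.

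| Name | Density on $(0,\infty)$ |
|---|---|
| Laplace (LA) | $x^{-2}e^{-1/x}$ |
| Beta-Prime, BP$(a,b)$, with $a,b>0$ | $x^{b-1}(1+x)^{-a-b}/B(a,b)$ |

*Table 1. Local priors. $B$ is the Beta function.*

Fix a country $i$ and write $n=n_i$. Its two precisions and its shrinkage factor are

$$
s=\lambda_i\tau,\qquad t=\omega_i\phi,\qquad \gamma=\frac{ns}{ns+t}\in(0,1).
$$

We summarize the residuals $d_j=y_{ij}-\boldsymbol x_{ij}^{\mathsf T}\boldsymbol\beta$ by

$$
r=\frac1n\sum_{j=1}^n d_j,\qquad S=\sum_{j=1}^n(d_j-r)^2 .
$$

For a threshold $\epsilon\in(0,1)$,

$$
\gamma>\epsilon\iff t<c_1:=\frac{1-\epsilon}{\epsilon}\,ns,
\qquad
\gamma<\epsilon\iff s<c_2:=\frac{\epsilon}{1-\epsilon}\,\frac tn .
\tag{2.2}
$$

The theorem concerns two conditional posteriors,

$$
P_\omega=P(\,\cdot\mid\boldsymbol\beta,\boldsymbol\lambda,\tau,\phi,\boldsymbol y_i),
\qquad
P_\lambda=P(\,\cdot\mid\boldsymbol\beta,\boldsymbol\omega,\phi,\tau,\boldsymbol y_i).
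$$

In each, $u_i$ is integrated out and the subscript names the local scale that remains random. These are the probabilities computed in Section 7.2 of FA, whose notation leaves one global scale implicit. We will see that the corresponding likelihoods are proportional to

$$
\begin{aligned}
g(t)&=\sqrt{1-\gamma}\;e^{z\gamma},\qquad z=nsr^2/2 &&(s\text{ fixed}),\\
h(s)&=s^{(n-1)/2}e^{-sS/2}\,\sqrt\gamma\;e^{-tr^2\gamma/2} &&(t\text{ fixed}).
\end{aligned}
\tag{2.3}
$$

### 2.2. Posterior behavior of the shrinkage factor

**Theorem 2.1.** *Assume (2.1) and let $\epsilon\in(0,1)$.*

**(i)** *For any proper prior density of $\omega_i$, we have $P_\omega(\gamma>\epsilon)\to0$ as $\phi\to\infty$. Under BP$(a,b)$,*

$$
\phi^{b}\,P_\omega(\gamma>\epsilon)\longrightarrow\frac1{B(a,b)}\int_0^{c_1}g(t)\,t^{b-1}\,dt\in(0,\infty),
\tag{2.4}
$$

*and under LA,*

$$
e^{\phi/c_1}\,P_\omega(\gamma>\epsilon)\longrightarrow\sqrt{1-\epsilon}\;e^{z\epsilon}.
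\tag{2.5}
$$

**(ii)** *Suppose that $P_\lambda$ exists, as it always does when $S>0$, and let $\tau\to\infty$. If $\lambda_i$ has the LA prior, then $P_\lambda(\gamma<\epsilon)\to0$. If $\lambda_i$ has the BP$(a,b)$ prior, then*

$$
P_\lambda(\gamma<\epsilon)\longrightarrow
\frac{\int_0^{c_2}h(s)\,s^{b-1}\,ds}{\int_0^{\infty}h(s)\,s^{b-1}\,ds}.
\tag{2.6}
$$

*If $S=0$ the denominator is infinite and the limit is zero. If $S>0$ the limit lies in $(0,1)$.*

**(iii)** *For any proper prior density of $\omega_i$ with support $(0,\infty)$, we have $P_\omega(\gamma<\epsilon)\to0$ as $|r|\to\infty$, whatever the behavior of $S$.*

*Proof.* See Section 5.1. ∎

Table 2 matches this theorem with the statement in FA. The existence condition in (ii) loses nothing, since without it the probability is undefined.

| Assertion in FA | Outcome |
|---|---|
| (i), limit zero for proper priors | Proved |
| (i), order $\phi^{-b}$ for BP with $a,b\le1$ | Proved with the exact constant, for all $a,b>0$ |
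| (i), order $e^{-\phi/c_1}$ for LA | Proved with the exact constant |
| (ii), limit zero for LA | Proved |
| (ii), limit zero for BP$(1,b)$ | Proved if $S=0$, **false if $S>0$**; the limit is (2.6) |
| (iii), limit zero for every $\epsilon>0$ | Proved for $\epsilon<1$; for $\epsilon\ge1$ the probability is one, since $\gamma<1$ |

*Table 2. Comparison with Theorem 2.1 of FA.*

## 3. Results: Beta-Prime priors for the scales of the errors

The failure in (ii) can be checked by hand. Take $p=1$, $\boldsymbol\beta=0$, $n=2$, $\boldsymbol y_i=(1,-1)$, $t=2$, $\epsilon=\frac12$ and the prior BP$(1,1)$. Then $r=0$, $S=2$ and $\gamma=s/(1+s)$. By (2.3), the posterior density of $s$ is proportional to

$$
se^{-s}\,k(s),\qquad k(s)=(1+s)^{-1/2}(1+s/\tau)^{-2}.
$$

We have $k\ge k(1)$ on $(0,1)$ and $k\le k(1)$ on $(1,\infty)$. The posterior odds of $\{s<1\}$ are therefore at least its odds under the density $se^{-s}$. Hence, for every $\tau>0$,

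$$
P_\lambda\big(\gamma<\tfrac12\big)\ \ge\ \int_0^1se^{-s}\,ds=1-\frac2e>\frac14 .
$$

The example is typical. Section 5.1 shows that, when $S=0$, the posterior under BP$(1,b)$ exists only for $n=2$. For $n\ge3$, the printed Beta-Prime claim thus fails for every data set for which it is meaningful.

The faulty step is in Section 7.2 of FA. The denominator there is bounded below by a multiple of

$$
\int_{c_3/(c_3+\tau)}^{c_4/(c_4+\tau)}x^{b-1}\,dx,
$$

for constants $c_3<c_4$. This integral is then replaced by the minimum of its integrand, omitting the length of the interval, which has order $1/\tau$. With the length restored, the bounds on the numerator and denominator both have order $\tau^{-b}$.

The intuition behind the claim is that precise observations need little shrinkage. This is correct if the observations themselves become more precise as $\tau$ grows.

**Proposition 3.1.** *Fix $\boldsymbol\beta,\boldsymbol\omega,\phi$ and any proper prior density of $\lambda_i$. For each $\tau$, draw $\lambda_i$ from its prior and then $\boldsymbol y_i$ from (2.1). For every $\epsilon\in(0,1)$, $P_\lambda(\gamma<\epsilon)\to0$ in probability as $\tau\to\infty$.*

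*Proof.* See Section 5.2. ∎

## 4. Concluding remarks and discussion

The two global scales enter $\gamma$ symmetrically, but they do not enter the likelihood symmetrically. Any data set is compatible with a zero random effect, so $g(t)$ has a positive limit as $t\to\infty$ and the posterior follows the prior. Data with $S>0$ are incompatible with zero errors, so $h(s)$ decays exponentially. A Beta-Prime local scale then offsets a large $\tau$ by falling to order $1/\tau$, which the LA prior does not allow.

The positive limit (2.6) can therefore be read as robustness: a noisy country keeps its own error variance however large the global precision becomes. The empirical comparisons in FA do not rely on the failed claim. Their separate theorem on the propriety of the joint posterior is neither used nor examined here.

## 5. Proofs

### 5.1. Proof of Theorem 2.1

**The likelihood.** Express $(d_1,\dots,d_n)$ in an orthonormal basis whose first vector is $n^{-1/2}(1,\dots,1)$. Given $s$ and $t$, the coordinates are independent centered normals. The first is $\sqrt n\,r$, where $r$ has precision

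$$
q=\Big(\frac1t+\frac1{ns}\Big)^{-1}=ns(1-\gamma)=t\gamma .
$$

The other $n-1$ have precision $s$ and sum of squares $S$. The likelihood is thus proportional to $s^{(n-1)/2}e^{-sS/2}\sqrt q\,e^{-qr^2/2}$, and the two expressions for $q$ give (2.3). Write $E$ for expectation under the local prior. By (2.2) and Bayes' formula,

$$
P_\omega(\gamma>\epsilon)=\frac{E[g(\phi\omega_i);\ \phi\omega_i<c_1]}{E[g(\phi\omega_i)]},
\qquad
P_\lambda(\gamma<\epsilon)=\frac{E[h(\tau\lambda_i);\ \tau\lambda_i<c_2]}{E[h(\tau\lambda_i)]}.
\tag{5.1}
$$

**Scaling.** Let $W\sim\mathrm{BP}(a,b)$ and let $f\ge0$ be measurable. The substitution $x=\xi W$ and monotone convergence give, as $\xi\to\infty$,

$$
B(a,b)\,\xi^b\,E[f(\xi W)]=\int_0^\infty\frac{f(x)\,x^{b-1}}{(1+x/\xi)^{a+b}}\,dx
\ \longrightarrow\ \int_0^\infty f(x)\,x^{b-1}\,dx\in[0,\infty].
\tag{5.2}
$$

**Tilting.** Let $Q$ be a probability measure, and let $T$ be a random variable that is bounded above and has $Q(T>0)>0$. For $\theta>0$ define the probability measure $dQ_\theta\propto e^{\theta T}dQ$. Since $e^x\ge x^+=\max(x,0)$,

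$$
Q_\theta(T<0)=\frac{\int_{T<0}e^{\theta T}\,dQ}{\int e^{\theta T}\,dQ}
\le\frac1{\theta\int T^+\,dQ}\longrightarrow0
\qquad(\theta\to\infty).
\tag{5.3}
$$

**Part (i).** The function $g$ is continuous, satisfies $0<g\le e^z$, and tends to $1$ as $t\to\infty$. By bounded convergence, the first ratio in (5.1) has denominator tending to $1$ and numerator tending to $0$. This proves the first claim and shows that the rates are those of the numerator.

Under BP$(a,b)$, applying (5.2) to $f=g\mathbf 1_{(0,c_1)}$ gives (2.4). The limit is positive and finite because $0<g\le e^z$ and $b>0$.

Under LA, $1/\omega_i$ is standard exponential. With the substitution $v=\phi/c_1+x$, the numerator is

$$
\int_{\phi/c_1}^\infty g(\phi/v)\,e^{-v}\,dv
=e^{-\phi/c_1}\int_0^\infty g\Big(\frac{c_1}{1+c_1x/\phi}\Big)e^{-x}\,dx .
$$

By bounded convergence, the last integral tends to $g(c_1)=\sqrt{1-\epsilon}\,e^{z\epsilon}$. This gives (2.5).

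**Part (ii).** By (2.3),

$$
0<\frac{h(s)}{s^{(n-1)/2}e^{-sS/2}}\le1,
\quad\text{and this ratio tends to } e^{-tr^2/2}>0 \text{ as } s\to\infty .
\tag{5.4}
$$

If $S>0$, then $h$ is bounded and $P_\lambda$ exists. If $S=0$, it exists exactly when $E[\lambda_i^{(n-1)/2}]<\infty$. For LA and BP$(1,b)$, whose densities have order $x^{-2}$ at infinity, this means $n=2$. In no case does existence depend on $\tau$.

Under LA, the posterior density of $s$ is proportional to $h(s)s^{-2}e^{-\tau/s}$. This posterior is $Q_\theta$, where $Q$ is the posterior at $\tau=1$, $\theta=\tau-1$ and $T=1/c_2-1/s$. We have $T\le1/c_2$, and $Q(T>0)>0$ because $Q$ has a positive density. Since $\{T<0\}=\{\gamma<\epsilon\}$, the claim follows from (5.3).

Under BP$(a,b)$, apply (5.2) to the numerator and the denominator of the second ratio in (5.1). The factor $B(a,b)\tau^b$ cancels, leaving (2.6). By (5.4), the integral over $(0,c_2)$ is positive and finite. The integral over $(c_2,\infty)$ is positive and finite if $S>0$, and infinite if $S=0$. This gives the two stated cases.

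**Part (iii).** The posterior density of $\omega_i$ is proportional to $e^{z\gamma}\sqrt{1-\gamma}\,\pi(\omega_i)$, which does not involve $S$. This posterior is $Q_\theta$, where $Q$ is the posterior at $r=0$, $\theta=z$ and $T=\gamma-\epsilon\le1$. The prior gives positive mass to $(0,c_1/\phi)$, so $Q(T>0)>0$. As $|r|\to\infty$ we have $z\to\infty$, and (5.3) gives the claim. ∎

### 5.2. Proof of Proposition 3.1

Averaging a posterior probability over the marginal distribution of the data returns the prior probability. By (2.2), the mean of $P_\lambda(\gamma<\epsilon)$ is therefore the prior probability of $\{\lambda_i<c_2/\tau\}$. This tends to zero as $\tau\to\infty$, and Markov's inequality gives convergence in probability. ∎
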